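# A SHORT PROOF OF MEAN SQUARED ERROR EXPANSIONS FOR WEIGHTED KERNEL ESTIMATORS IN BINOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Okumura and Naito gave mean squared error (MSE) expansions for two kernel estimators of a binomial regression curve that use estimated inverse variances as weights. Here both estimators are analysed through one exact ratio identity and two binomial expectations, for response probabilities bounded away from 0 and 1. Their two theorems for a fixed number of covariates are proved in full. Their formulas for a shrinking bandwidth are shown to be false as stated. The same argument gives corrected formulas at interior points, for a twice continuously differentiable curve and a compactly supported kernel, under explicit conditions on the bandwidth and the sample sizes.

KEYWORDS: Binomial regression, Estimated weights, MSE, Ratio estimator

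## 1 Introduction

In a dose response experiment, groups of subjects receive different doses $x$, and each subject yields a binary outcome $Y$. The object to be estimated is the curve

$$p(x)=\Pr(Y=1\mid x).$$

Kernel methods for this problem were studied by Copas (1983), Müller and Schmitt (1988) and Staniswalis and Cooper (1988). Okumura and Naito (2004), cited below as ON, divided each kernel weight by an estimate of the variance of the observed proportion. Their main results expand the MSE of the two resulting estimators, first for a fixed number of covariates (ON Theorems 3.1 and 3.2) and then for a shrinking bandwidth (ON Theorems 3.3 and 3.4). Okumura (2011) returned to this weighting scheme. The only proof known to me is that of ON, which expands the estimator in all the variance estimates at once and evaluates the mixed moments case by case.

The present proof treats the estimator as a ratio of two sums of independent terms. The device is classical. An exact identity for the bias of a ratio is due to Hartley and Ross (1954), and finite expansions and error bounds were given by Koop (1972) and David and Sukhatme (1974). Centring a kernel estimator at the ratio of expectations, and controlling the remainder because the estimator is a convex combination of the responses, is the method of Doukhan and Lang (2009), who build on Collomb (1977). What is added here is a single expansion of the ON estimators, uniform in the weights, from which both regimes follow. The only result quoted in the proof, apart from textbook facts, is Hoeffding's inequality.

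ON Theorems 3.1 and 3.2 are obtained exactly as stated. ON Theorems 3.3 and 3.4 cannot be, since they can assign a negative value to the MSE, so corrected versions are proved. All references to ON are to the manuscript version. I have not checked the journal version or the full text of Okumura (2011), and claim no priority for the correction.

Section 2 fixes the notation and Section 3 states the results. Section 4 gives counterexamples to the statements that had to be changed. Section 5 compares the two proofs. Complete proofs of the results of Section 3 are in the Appendix.

## 2 Weighted kernel estimators

At $x_i=(i-1)/(K-1)$, $i=1,\dots,K$, independent counts $Y_i\sim B(N_i,p_i)$ are observed, where $p_i=p(x_i)$. Write

$$\bar Y_i=\frac{Y_i}{N_i},\quad v_i=p_i(1-p_i),\quad q_i=1-2p_i,\quad N=\sum_iN_i,\quad n=\min_iN_i.$$

Let $\phi$ be a bounded unimodal density symmetric about zero, and put $w_i=h^{-1}\phi((x_i-x)/h)$. So that the formulas are defined, some $w_i$ must be positive, and $0<p_i<1$ whenever $w_i>0$. Indices with $w_i=0$ are omitted from weighted sums.

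ON use two preliminary estimators of $p_i$. The first, $\hat p_{1i}$, is $\bar Y_i$ with the values 0 and 1 replaced by $1/(2N_i)$ and $1-1/(2N_i)$ [Berkson (1955)]. The second is the minimax estimator $\hat p_{2i}=(Y_i+\sqrt{N_i}/2)/(N_i+\sqrt{N_i})$. With $\hat v_{ri}=\hat p_{ri}(1-\hat p_{ri})$, their estimators of $p(x)$ are

$$\hat p_r=\frac{\sum_iY_iw_i/\hat v_{ri}}{\sum_iN_iw_i/\hat v_{ri}},\qquad r=1,2.$$

The calculations are shortest in terms of normalized weights. Put

$$B=\sum_i\frac{N_iw_i}{Nv_i},\qquad \pi_i=\frac{N_iw_i}{NBv_i},\qquad \sum_i\pi_i=1.$$

The ideal estimator $p^*=\sum_i\pi_i\bar Y_i$, which uses the true variances, has mean and variance

$$m=\sum_i\pi_ip_i=\frac{\sum_iN_iw_i/(1-p_i)}{\sum_iN_iw_i/v_i},\qquad V^*=\sum_i\frac{\pi_i^2v_i}{N_i}=\frac{\sum_iN_iw_i^2/v_i}{(\sum_iN_iw_i/v_i)^2}.$$

## 3 Theoretical performances

Define

$$d_i=p_i-m,\qquad \ell_i=1-\frac{q_id_i}{v_i},\qquad a_i=\frac{(r-1)q_i^2}{2v_i\sqrt{N_i}},\qquad b_i=\frac{(r-1)q_i^2(1-v_i)}{4v_i^2N_i}.$$

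Thus $\sum_i\pi_id_i=0$, and $a_i=b_i=0$ for $r=1$. Every theorem in this section follows from one finite-sample statement.

**Proposition 1** *Let $c>0$, and suppose that $c\le p_i\le1-c$ whenever $w_i>0$. Then, for $r=1,2$,*

$$E[\hat p_r]=m+\Gamma_r+O(n^{-3/2}),\qquad V[\hat p_r]=\sum_i\pi_i^2\left\{\frac{v_i\ell_i^2}{N_i}+O(n^{-3/2})\right\},\tag{3.1}$$

*where*

$$\Gamma_r=\sum_i\frac{\pi_i}{N_i}\left\{\frac{(1-3v_i)d_i}{v_i}-q_i+\pi_iq_i\ell_i\right\}+\sum_i\pi_ib_id_i-\Big(1+\sum_i\pi_ia_i\Big)\sum_i\pi_ia_id_i.$$

*The implied constants depend on $c$ only.*

### 3.1 Near exact performances

**Assumption 1** With $K$ and $h$ held fixed, $N\to\infty$ and every $N_i/N$ tends to $1/K$.

The next two statements are ON Theorems 3.1 and 3.2.

**Theorem 3.1** *If Assumption 1 holds, then*

$$\mathrm{MSE}[\hat p_1]=\{m-p(x)\}^2+\frac{2G_1}{N}\{m-p(x)\}+V^*+\frac HN+o\Big(\frac1N\Big),$$

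*where*

$$G_1=\frac1{B^2}\sum_{i\ne j}\frac{N_jw_iw_j}{Nv_i^2v_j}\{p_i^3-p_j(1-3v_i)\}-\frac1{B^3}\sum_{i,j}\frac{N_iN_jw_i^2w_j}{N^2v_i^3v_j}(p_i-p_j)q_i^2,$$

$$H=-\frac2{B^3}\sum_{i,j}\frac{N_iN_jw_i^2w_j}{N^2v_i^2v_j}(p_i-p_j)q_i+\frac1{B^4}\sum_{i,j,k}\frac{N_iN_jN_kw_i^2w_jw_k}{N^3v_i^3v_jv_k}q_i^2(p_i-p_j)(p_i-p_k).$$

**Theorem 3.2** *If Assumption 1 holds, then*

$$\mathrm{MSE}[\hat p_2]=\{m-p(x)\}^2+2\Big\{\frac{G_{21}}{\sqrt N}+\frac{G_{22}}N\Big\}\{m-p(x)\}+\frac{G_{21}^2}N+V^*+\frac HN+o\Big(\frac1N\Big),$$

*where*

$$G_{21}=-\frac1{2B^2}\sum_{i,j}\frac{N_j\sqrt{N_i}\,w_iw_j}{N\sqrt N\,v_i^2v_j}(p_i-p_j)q_i^2,$$

$$G_{22}=G_1+\frac1{4B^2}\sum_{i,j}\frac{N_iw_iw_j}{Nv_i^3v_j}(p_i-p_j)q_i^2(1-v_i)-\frac1{4B^3}\sum_{i,j,k}\frac{N_j\sqrt{N_iN_k}\,w_iw_jw_k}{N^2v_i^2v_jv_k^2}(p_i-p_j)q_i^2q_k^2.$$

The proof gives the better remainder $O(N^{-3/2})$ in Theorem 3.1. It does so in Theorem 3.2 as well if $N_i$ is replaced by $N_j$ in the middle term of $G_{22}$.

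### 3.2 Asymptotic performances

**Assumption 2** All $N_i$ equal $n$. As $K\to\infty$, one has $h\to0$, $n\to\infty$, $nh^2\to0$ and $Kh\to\infty$.

**Assumption 3** $\phi$ vanishes outside $[-1,1]$.

**Assumption 4** $p$ is twice continuously differentiable, the point $x\in(0,1)$ is fixed, and $0<p(x)<1$.

The conditions on $x$ are used tacitly in ON. In place of $Kh\to\infty$, ON write $Kh^{3+\varepsilon}=O(1)$ with $0<\varepsilon<1$. This upper bound alone allows a smoothing window with no data, so I read it as $K\asymp h^{-3-\varepsilon}$. Assumption 2 includes that case, and $Kh^3\to\infty$ there.

Write $v=p(x)\{1-p(x)\}$, $q=1-2p(x)$, $R(\phi)=\int\phi^2$ and $\mu_2=\int t^2\phi(t)\,dt$, and put

$$\beta=\frac{\mu_2}2\Big\{p''(x)-\frac{2qp'(x)^2}v\Big\},\qquad \mathrm{AMSE}[p^*]=\frac{vR(\phi)}{nKh}+h^4\beta^2.$$

The remainders are expressed through

$$\omega(h)=\sup_{|t-x|\le h}|p''(t)-p''(x)|,\qquad \eta=\frac1{\sqrt n}+\frac1{Kh},\qquad \rho=h^2\omega(h)+\frac1K+\frac\eta n.$$

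The following theorem replaces ON Theorems 3.3 and 3.4.

**Theorem 3.3** *If Assumptions 2, 3 and 4 hold, then for $r=1,2$,*

$$\mathrm{Bias}[\hat p_r]=h^2\beta-\frac qn+O(\rho),\qquad V[\hat p_r]=\frac{vR(\phi)}{nKh}\{1+O(\eta)\},\tag{3.2}$$

$$\mathrm{MSE}[\hat p_r]=\mathrm{AMSE}[p^*]-\frac{2h^2\beta q}n+\frac{q^2}{n^2}+O\Big(\frac\rho n+\rho^2+\frac\eta{nKh}\Big).\tag{3.3}$$

*If $Kh^3$ is also bounded away from zero, the last remainder is $O(h^2\omega(h)/n+n^{-5/2})$.*

ON also consider the bias-adjusted estimators $\hat p_{r+2}=1/n+(1-2/n)\hat p_r$, $r=1,2$. The next theorem replaces their Theorems 3.5 and 3.6.

**Theorem 3.4** *If Assumptions 2, 3 and 4 hold, then for $r=1,2$,*

$$\mathrm{MSE}[\hat p_{r+2}]=\mathrm{AMSE}[p^*]+O\Big(h^2\rho+\rho^2+\frac\eta{nKh}\Big).\tag{3.4}$$

*If $Kh^3$ is also bounded away from zero, the remainder is $O(h^4\omega(h)+h^2n^{-3/2}+n^{-3})$.*

The remainder stated in ON is $O(h/K+h^6)$. It is recovered under additional conditions.

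**Corollary 3.5** *Let Assumptions 2, 3 and 4 hold with $K\asymp h^{-3-\varepsilon}$, $0<\varepsilon<1$. If $p''$ is Lipschitz near $x$ and $n^{-5/2}=O(h/K)$, then the remainders in (3.3) and (3.4) are $O(h/K)$.*

The conditions on $n$ are met by $n\asymp h^{-\kappa}$ with $(8+2\varepsilon)/5\le\kappa<2$.

## 4 Asymptotic comparisons

This section shows that both the formula and the remainder of ON need to be changed. Throughout, $h=K^{-2/7}$, so that $Kh^{3+1/2}=1$ and either reading of their condition holds.

### 4.1 The AMSE formula

ON Theorems 3.3 and 3.4 assert that

$$\mathrm{MSE}[\hat p_r]=\mathrm{AMSE}[p^*]-\frac{h^2q}n+O\Big(\frac hK+h^6\Big).\tag{4.1}$$

Take $p\equiv1/4$ and $n=\lceil1/h\rceil$. All their assumptions hold, and $\beta=0$. The right side of (4.1) is $-h^3/2+O(h^{7/2})$, which is eventually negative. Hence (4.1) is false.

The bias expansion $h^2\beta-q/n+o(h^2+1/n)$ given in ON is correct for $K\asymp h^{-3-\varepsilon}$, and (3.2) sharpens it. In squaring it, the factor $2\beta$ and the term $q^2/n^2$ were lost. That term dominates the MSE in this regime whenever $q\ne0$.

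### 4.2 The remainder

Under the assumptions of ON alone, neither (3.3) nor (3.4) holds with remainder $O(h/K+h^6)$. In particular, ON Theorems 3.5 and 3.6 also fail as stated.

To see this, let $p$ be a transcendental constant $p_0\in(0,1)$, and first fix $n$. The pairs $(\bar Y_i/\hat v_{ri},1/\hat v_{ri})$ are bounded, independent and identically distributed, and $\max_iw_i/\sum_iw_i\to0$ as $K\to\infty$. By Chebyshev's inequality, $\hat p_r$ converges in probability to

$$\theta_n(p_0)=\frac{E[\bar Y_1/\hat v_{r1}]}{E[1/\hat v_{r1}]}.$$

Since $0\le\hat p_r\le1$, it also converges in mean square. The actual remainders in (3.3) and (3.4) therefore converge to

$$\{\theta_n(p_0)-p_0\}^2-\frac{(1-2p_0)^2}{n^2}\qquad\text{and}\qquad\Big\{\frac1n+\Big(1-\frac2n\Big)\theta_n(p_0)-p_0\Big\}^2.$$

Both are rational functions of $p_0$ with algebraic coefficients. As $\theta_n(0)=0$, their values at zero are $-n^{-2}$ and $n^{-2}$. So neither vanishes identically, and neither vanishes at a transcendental point.

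Choose a strictly increasing sequence $K_n$ such that, for $K\ge K_n$, one has $nh^2\le1/n$ and both remainders exceed $n(h/K+h^6)$ in absolute value. Using group size $n$ for $K_n\le K<K_{n+1}$ gives the counterexample.

## 5 Concluding remarks

The proof in ON uses a $K^2\times K$ array of second derivatives, twelve moment expansions, and more than twenty mixed moments and covariances sorted by coincidences among the indices. Here these are replaced by the identity (A.1) and by Lemma 1, which concerns one binomial variable and covers both estimators. No cases arise, because the sums in (A.1) have independent centred terms.

The argument also supplies two steps that ON leave open. Remainders are bounded in moments, so expectations may be taken. The bounds are uniform in the weights, so they remain valid when $K$ grows.

## Appendix

The two lemmas used below are proved at the end. Write $\|X\|_k=(E|X|^k)^{1/k}$. The notation $X=O_*(t)$ means that $\|X\|_k\le C_kt$ for every $k\ge1$, with $C_k$ depending only on $k$ and $c$. By Hölder's inequality, $O_*(t)O_*(t')=O_*(tt')$. Put $e_i=\bar Y_i-p_i$ and $U_i=v_i/\hat v_{ri}$.

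**Proof of Proposition 1.** Define

$$D=\sum_i\pi_iE[U_i],\qquad \theta=\frac1D\sum_i\pi_iE[U_i\bar Y_i],\qquad \Delta=\hat p_r-\theta,$$

$$S=\sum_i\pi_iU_i(\bar Y_i-\theta),\qquad T=\sum_i\pi_i(U_i-E[U_i]).$$

Since $\hat p_r=\sum_i\pi_iU_i\bar Y_i/(D+T)$, we have exactly

$$D\Delta=S-T\Delta.\tag{A.1}$$

Here $E[S]=E[T]=0$. Also $|\Delta|\le1$, because $\hat p_r$ and $\theta$ lie in $[0,1]$, and $D\ge2c$, because $U_i\ge4v_i\ge2c$.

*The centre.* From $\sum_i\pi_id_i=0$,

$$\theta-m=\frac1D\sum_i\pi_i\{d_iE[U_i-1]+E[U_ie_i]\}.$$

Lemma 1 gives both expectations, and also $1/D=1+\sum_i\pi_ia_i+O(1/n)$. Substituting,

$$\theta=m+\Gamma_r-\sum_i\frac{\pi_i^2q_i\ell_i}{N_i}+O(n^{-3/2}).\tag{A.2}$$

In particular, $D-1$ and $\theta-m$ are $O(n^{-1/2})$.

*The two sums.* As $E[S]=0$, each term of $S$ may be centred. Thus $S=\sum_i\pi_i\xi_i$ and $T=\sum_i\pi_i\zeta_i$, where by Lemma 1

$$\zeta_i=U_i-E[U_i]=-\frac{q_ie_i}{v_i}+O_*(1/n),$$

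$$\xi_i=(p_i-\theta)\zeta_i+U_ie_i-E[U_ie_i]=\ell_ie_i+O_*(1/n).$$

The pairs $(\xi_i,\zeta_i)$ are independent and centred, and their components are $O_*(n^{-1/2})$. Put $\sigma^2=n^{-1}\sum_i\pi_i^2$, so that $\sigma\le n^{-1/2}$. Since $E[e_i^2]=v_i/N_i$,

$$E[S^2]=\sum_i\frac{\pi_i^2v_i\ell_i^2}{N_i}+O\Big(\frac{\sigma^2}{\sqrt n}\Big),\qquad -E[ST]=\sum_i\frac{\pi_i^2q_i\ell_i}{N_i}+O\Big(\frac{\sigma^2}{\sqrt n}\Big).\tag{A.3}$$

Moreover $E[S^4]\le\sum_i\pi_i^4E[\xi_i^4]+3(E[S^2])^2=O(\sigma^4)$, and in the same way $E[T^4]=O(\sigma^4)$.

*The ratio.* We use (A.1) three times. First, $|\Delta|\le1$ gives

$$\|\Delta\|_4\le(\|S\|_4+\|T\|_4)/D=O(\sigma).$$

Second,

$$\|\Delta-S\|_2\le|1-D|\,\|\Delta\|_2+\|T\|_4\|\Delta\|_4=O(\sigma/\sqrt n).$$

Third, $E[\Delta]=-E[T\Delta]/D$. By the Cauchy–Schwarz inequality, it follows that

$$E[\Delta]=-E[ST]+O(\sigma^2/\sqrt n),\qquad V[\Delta]=E[S^2]+O(\sigma^2/\sqrt n).$$

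Together with (A.2) and (A.3), this is (3.1). ∎

**Proof of Theorems 3.1 and 3.2.** Proposition 1 applies with $n\asymp N$, and it remains only to match the notation. Substitute $w_i=NBv_i\pi_i/N_i$, and use

$$\sum_j\pi_j(p_i-p_j)=d_i,\qquad p_i^3-p_j(1-3v_i)=(1-3v_i)(p_i-p_j)-v_iq_i.$$

This gives

$$\frac{G_1}N=\sum_i\frac{\pi_i}{N_i}\Big\{\frac{(1-3v_i)d_i}{v_i}-(1-\pi_i)q_i\Big\}-\sum_i\frac{\pi_i^2q_i^2d_i}{N_iv_i}=\Gamma_1,$$

$$V^*+\frac HN=\sum_i\frac{\pi_i^2}{N_i}\Big(v_i-2q_id_i+\frac{q_i^2d_i^2}{v_i}\Big)=\sum_i\frac{\pi_i^2v_i\ell_i^2}{N_i}.$$

For $r=2$ it also gives $G_{21}/\sqrt N=-\sum_i\pi_ia_id_i$ and

$$\frac{G_{22}}N=\Gamma_1+\sum_{i,j}\frac{N_i}{N_j}\pi_i\pi_jb_i(p_i-p_j)-\Big(\sum_i\pi_ia_i\Big)\sum_i\pi_ia_id_i.$$

Since $N_i/N_j\to1$ and $b_i=O(1/N)$, we obtain $\Gamma_2=G_{21}/\sqrt N+G_{22}/N+o(1/N)$. The quantities $G_1$, $G_{21}$ and $G_{22}$ are bounded. Both theorems now follow by inserting (3.1) in $\mathrm{MSE}[\hat p_r]=\{E[\hat p_r]-p(x)\}^2+V[\hat p_r]$. ∎

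**Proof of Theorem 3.3.** Only indices with $|x_i-x|\le h$ contribute. For these, $p_i=p(x)+O(h)$, so $d_i=O(h)$ and $\ell_i=1+O(h)$. Proposition 1 therefore applies with a fixed $c$ for large $K$. Note also that $h=O(n^{-1/2})$.

Put $L=(K-1)h$ and $t_i=(x_i-x)/h$. Once $h<\min(x,1-x)$, the $t_i$ form a grid of spacing $1/L$ covering $[-1,1]$. The kernel is bounded and unimodal, so Lemma 2 applies to $\phi$, $t\phi$, $t^2\phi$ and $\phi^2$. Their integrals are $1$, $0$, $\mu_2$ and $R(\phi)$. Hence

$$\pi_i=\frac{\phi(t_i)v}{LZv_i},\qquad Z=\frac1L\sum_j\frac{\phi(t_j)v}{v_j}=1+O\Big(h+\frac1L\Big),\qquad \sum_i\pi_i^2=\frac{R(\phi)}{Kh}\{1+O(\eta)\}.$$

The variance formula in (3.2) now follows from (3.1).

For the bias, multiply the expansions

$$p_i-p(x)=hp'(x)t_i+\tfrac12h^2p''(x)t_i^2+O(h^2\omega(h)),\qquad \frac v{v_i}=1-\frac{hqp'(x)t_i}v+O(h^2),$$

and sum against $\phi(t_i)/(LZ)$. Since $h/L=O(1/K)$ and $h^3=O(n^{-3/2})$,

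$$m-p(x)=\frac1{LZ}\sum_i\phi(t_i)\Big\{hp'(x)t_i+\frac{h^2\beta}{\mu_2}t_i^2+O(h^2\omega(h)+h^3)\Big\}=h^2\beta+O(\rho).$$

The contributing $a_i$ differ from one another by $O(h/\sqrt n)$. As $\sum_i\pi_id_i=0$, this implies $\sum_i\pi_ia_id_i=O(h^2/\sqrt n)$. Therefore

$$\Gamma_r=-\frac qn+O\Big(\frac hn+\frac1{nKh}+\frac{h^2}{\sqrt n}\Big)=-\frac qn+O\Big(\frac\eta n\Big).$$

This proves (3.2). Squaring the bias and adding the variance gives (3.3).

If $Kh^3$ is bounded away from zero, then $1/K=O(h^3)$, and so

$$\eta=O(n^{-1/2}),\qquad \rho=O(h^2\omega(h)+n^{-3/2})=o(1/n),\qquad \frac\eta{nKh}=O(h^2n^{-3/2}).\tag{A.4}$$

The last assertion follows. ∎

**Proof of Theorem 3.4 and Corollary 3.5.** By (3.2),

$$\mathrm{Bias}[\hat p_{r+2}]=\frac qn+\Big(1-\frac2n\Big)\mathrm{Bias}[\hat p_r]=h^2\beta+O(\rho),\qquad V[\hat p_{r+2}]=\Big(1-\frac2n\Big)^2V[\hat p_r].$$

This gives (3.4), and (A.4) gives the simplified remainder. In the corollary, $\omega(h)=O(h)$ and $h=O(n^{-1/2})$. Every term of the two simplified remainders is then $O(n^{-5/2})$, and hence $O(h/K)$. ∎

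**Lemma 1** *Let $c\le p_i\le1-c$ and $s=N_i^{-1/2}$. For $r=1,2$, both $e_i$ and $U_i-1$ are $O_*(s)$, and*

$$U_i-E[U_i]=-\frac{q_ie_i}{v_i}+O_*(s^2),$$

$$E[U_i]=1-a_i+b_i+\frac{1-3v_i}{N_iv_i}+O(s^3),\qquad E[U_ie_i]=-\frac{q_i}{N_i}+O(s^3).$$

**Proof of Lemma 1.** Write $\tilde p=\hat p_{ri}$ and drop the indices. The inequality of Hoeffding (1963) for a binomial proportion states that

$$\Pr(|e|\ge t)\le2\exp(-2t^2/s^2),\qquad t>0.$$

Integrating the tail gives $e=O_*(s)$.

For either $r$, the value $\tilde p$ lies between $\bar Y$ and $1/2$, and belongs to $[s^2/4,1-s^2/4]$. Thus $U\le1/c$ when $|e|\le c/2$, and $U\le2/s^2$ always. Consequently

$$E[U^k]\le c^{-k}+2(2/s^2)^k\exp\{-c^2/(2s^2)\},$$

so $U=O_*(1)$.

With $\tau=(r-1)s$, we have

$$z:=\tilde p-p=\frac{e+\tau q/2}{1+\tau}+O_*(s^3).$$

For $r=2$ this holds with no remainder. For $r=1$ the remainder is at most 1 in absolute value, and it vanishes outside the event $|e|\ge c$, whose probability is exponentially small. It follows that $z=O_*(s)$ and $z-E[z]=e+O_*(s^2)$. Also, up to errors $O(s^3)$,

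$$E[z]=\frac{(\tau-\tau^2)q}2,\qquad E[z^2]=vs^2+\frac{\tau^2q^2}4,\qquad E[ez]=vs^2.\tag{A.5}$$

Now $\hat v=v(1+\delta)$ with $\delta=(qz-z^2)/v=O_*(s)$, and $U=1-\delta+\delta^2-U\delta^3$ exactly. Since $v+q^2=1-3v$,

$$U=1-\frac qvz+\frac{1-3v}{v^2}z^2+O_*(s^3).$$

The assertions about $U$ follow from this expansion and (A.5). In $E[U]$, the term in $\tau$ is $-a$, and the terms in $\tau^2$ sum to

$$\frac{\tau^2q^2}{2v}+\frac{\tau^2q^2(1-3v)}{4v^2}=\frac{\tau^2q^2(1-v)}{4v^2}=b.\qquad∎$$

**Lemma 2** *Let $g$ have compact support and finite total variation $\mathrm{TV}(g)$ on the real line, and let $t_j=t_0+j/L$ for $j\in\mathbb Z$, where $L>0$. Then*

$$\Big|\frac1L\sum_jg(t_j)-\int g\Big|\le\frac{\mathrm{TV}(g)}L.$$

**Proof of Lemma 2.** On $[t_j,t_{j+1}]$, the difference $|g(t_j)-g(t)|$ is at most the variation of $g$ over that interval. Integrate over the interval and sum over $j$. ∎
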